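# Multiplier Rules in Set-Valued Optimization beyond Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the fuzzy multiplier rule of Cuong, Kruger and Thao for set-valued optimization problems. Clarke and Fréchet normals are replaced by normals generated by an arbitrary bornology, and the qualification condition by the weakest possible one. The spaces supporting the resulting rules are characterized in terms of minimal weak\* usco mappings. In particular, in a Banach space isomorphic to its square, the multiplier rule and the extremal principle hold with contingent normals if and only if the dual ball is weakly Stegall.

## 1 Introduction

This paper builds on the work of Cuong, Kruger and Thao [5], who applied their extremal principle for families of sets [4] to problems such as
$$\text{minimize } F(x)\quad\text{subject to } x\in\Omega, \tag{P}$$
with a set-valued objective, a general preference and, possibly, further set-valued constraints.

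Their model, which we use throughout, consists of Banach spaces $X,Y_1,\dots,Y_n$, closed-graph mappings $F_i:X\rightrightarrows Y_i$, a closed set $\Omega\subset X$, nonempty families $\Xi_i$ of closed subsets of $Y_i$, and points $\bar x\in\Omega$, $\bar y_i\in F_i(\bar x)$. The families encode the preference and the constraints. We write $\{F,\Omega,\Xi\}$ for these data. Part (i) below is [5, Definition 5.1] written in coordinates.

**Definition 1.1.**

(i) The triple $\{F,\Omega,\Xi\}$ is *approximately stationary* if, for every $\alpha>0$, there are $\rho\in(0,\alpha)$, $A_i\in\Xi_i$ and points $(x_i,y_i)\in B_\alpha(\bar x,\bar y_i)$, $v_i\in B_\alpha(\bar y_i)$, $x_0\in B_\alpha(\bar x)$, at distances less than $\alpha\rho$ from $\operatorname{gph}F_i$, $A_i$, $\Omega$, respectively, such that the system
$$(x_i+u,y_i+w_i)\in\operatorname{gph}F_i,\quad v_i+w_i\in A_i\quad(i=1,\dots,n),\qquad x_0+u\in\Omega$$
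has no solution with $\|(u,w_1,\dots,w_n)\|<\rho$.

(ii) The pair $\{F,\Omega\}$ is *transversal with constant* $\kappa>0$ if no such data exist for $\alpha=\kappa$ and $\Xi_i=\{Y_i\}$.

Given a normal cone $N$, put $D^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)\}$, and consider two conditions.

**(MR)** There is an $M>0$ such that, for every $\varepsilon>0$, one can find $(x_i,y_i)\in\operatorname{gph}F_i\cap B_\varepsilon(\bar x,\bar y_i)$, $x_0\in\Omega\cap B_\varepsilon(\bar x)$, $A_i\in\Xi_i$, $v_i\in A_i\cap B_\varepsilon(\bar y_i)$ and $y_i^*\in N_{A_i}(v_i)+\varepsilon\mathbb B$ with $\sum_{i=1}^n\|y_i^*\|=1$ and
$$0\in\sum_{i=1}^nD^*F_i(x_i,y_i)(y_i^*)+N_\Omega(x_0)\cap(M\mathbb B)+\varepsilon\mathbb B .$$

**(QC)** For some $\varepsilon>0$, one has $\|\sum_{i=0}^nx_i^*\|\ge\varepsilon$ whenever $(x_i,y_i)$ and $x_0$ are as above, $x_i^*\in D^*F_i(x_i,y_i)(\varepsilon\mathbb B)$, $x_0^*\in N_\Omega(x_0)$ and $\sum_{i=0}^n\|x_i^*\|=1$.

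The next statement is [5, Theorem 5.1]. It extends results of Zheng and Ng [18].

**Theorem 1.1.** *For an approximately stationary triple, (QC) implies (MR) if $N$ is the Clarke normal cone, or if all the spaces are Asplund and $N$ is the Fréchet normal cone.*

The same alternative between Clarke and Fréchet normals appears in the subsequent papers [3, 6]. The Clarke cone is often too large to be informative. The Fréchet cone is confined to Asplund spaces, by the characterizations of Fabian [8] and Mordukhovich and Shao [16].

Intermediate cones, such as the polar of the contingent cone, have been handled under smoothness assumptions on the space; see Borwein, Mordukhovich and Shao [1] and Ioffe [12]. Asplund generated spaces are treated in [10]. The problem of describing the spaces in which a fuzzy calculus of this kind is valid goes back to Ioffe [11]. We know of no published counterpart of the characterizations in [8, 16] for these cones.

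We provide one. For an arbitrary bornology $\beta$, we study (MR) with $\beta$-normals, and a relaxed version with $\varepsilon$-normals in the spirit of [11, 14]. The results are as follows.

- Both rules are proved under conditions on minimal usco mappings, with transversality in place of (QC) and an explicit $M$ (Theorems 4.1 and 5.1). The smallest and the largest bornology recover the two halves of Theorem 1.1.
- Transversality cannot be weakened (Proposition 3.1).
- The conditions on the spaces are necessary in the sense of Theorem 4.2. This yields characterizations with no bound on the density of the spaces (Corollaries 4.1, 5.1 and 5.2). For the non-relaxed rule, necessity is proved for spaces isomorphic to their squares.

Sect. 2 introduces the normals and the classes of spaces. Sect. 3 establishes the underlying extremal principle. Problems with one mapping, including the converse results, are studied in Sect. 4, and problems with several mappings in Sect. 5.

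## 2 Preliminaries

Products carry the maximum norm and their duals the sum norm. The open and closed unit balls are $\mathbb B$ and $\overline{\mathbb B}$, and $B_r(x):=x+r\mathbb B$. We write $\operatorname{dens}X$ for the density character of $X$, $d_A:=d(\cdot,A)$, and $\sigma_K(x):=\sup_{k\in K}\langle k,x\rangle$.

We use the following facts about Clarke normal cones $N^C$ and subdifferentials $\partial^C$ [2, Chapter 2].

- If an $L$-Lipschitz convex function $\varphi$ has a local minimum on $A$ at $x$, then $0\in\partial\varphi(x)+L\partial^Cd_A(x)$.
- The graph of $\partial^Cd_A$ is norm$\times$weak\* closed, and $\partial^Cd_A(x)\subset N_A^C(x)$ for $x\in A$.
- The normal cone to a product is the product of the normal cones.

A *bornology* in $X$ is a family $\beta$ of bounded sets that contains $\{0\}$ and is stable under subsets, finite unions, sums, scalar multiples and balanced hulls. It is *covering* if it contains all singletons. Let $\beta_1$ be the family of its nonempty members lying in $\overline{\mathbb B}$.

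The main examples are $\mathcal C$ (subsets of $\{0\}$), $\mathcal H$ (relatively compact sets) and $\mathcal F$ (bounded sets). Each space below carries a bornology, always denoted by $\beta$, and $\mathbb R$ carries $\mathcal F$. The bornology of a product consists of the subsets of products of members. Isomorphisms, denoted by $\cong$, must preserve bornologies. This is automatic for the three examples.

**Definition 2.1.** Let $x\in A\subset X$ and $\gamma\ge0$. The set $N_A^{\beta,\gamma}(x)$ consists of all $x^*\in N_A^C(x)$ such that
$$\limsup_{k\to\infty}\langle x^*,h_k\rangle\le\gamma\quad\text{whenever } D\in\beta_1,\ \ d(h_k,D)\to0,\ \ 0<t_k\to0,\ \ x+t_kh_k\in A. \tag{2.1}$$
Put $N^\beta:=N^{\beta,0}$. The *$\beta$-rule* is (MR) with $N=N^\beta$. The *relaxed $\beta$-rule* is (MR) with $N=N^{\beta,\varepsilon}$.

Thus $N^{\mathcal C}$ is the Clarke cone, $N^{\mathcal F}$ is the Fréchet cone, and $N^{\mathcal H}$ is the polar of the contingent cone, whose elements we call *contingent normals*. For a convex set, every $N^{\beta,\gamma}$ is the normal cone of convex analysis.

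By an *usco* we mean a weak\* upper semicontinuous mapping $\Psi:Z\rightrightarrows X^*$ with nonempty weak\* compact values and bounded range, defined on a nonempty completely metrizable space. It is *minimal* if its graph contains the graph of no other usco on $Z$. The following facts are standard; see [9, Chapter 3] and [17, Chapter 7].

**Lemma 2.1.** *A nonempty-valued mapping from $Z$ into a weak\* compact set is an usco if its graph is closed. Every usco contains a minimal one. An usco $\Psi$ is minimal if and only if, whenever $U$ is open, $O$ is weak\* open and $\Psi(U)\cap O\ne\emptyset$, there is a nonempty open $U'\subset U$ with $\Psi(U')\subset O$.*

Consequently, minimality is preserved by composition with an adjoint operator, and by restriction to an open set or a dense $G_\delta$ set. Define
$$\operatorname{osc}_D(\Psi,z):=\inf_{U}\ \sup_{k,k'\in\Psi(U),\,h\in D}\langle k-k',h\rangle,\qquad\omega(\Psi,z):=\sup_{D\in\beta_1}\operatorname{osc}_D(\Psi,z),$$
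where $U$ runs over the neighbourhoods of $z$.

**Definition 2.2.** A Banach space $X$ with a bornology has property

- $(S)$ if $\inf_z\omega(\Psi,z)=0$ for every minimal usco $\Psi$ into $X^*$;
- $(S_0)$ if, for every such $\Psi$, the function $\omega(\Psi,\cdot)$ vanishes at some point;
- $(S_g)$ if, for every such $\Psi$, it vanishes on a dense $G_\delta$ set.

Clearly, $(S_g)\Rightarrow(S_0)\Rightarrow(S)$. These properties, the two rules and the notions in Definition 1.1 are invariant under isomorphisms, which change all constants by bounded factors.

For $\beta=\mathcal H$, upper semicontinuity and finite nets in $D$ give $\omega(\Psi,z)=\operatorname{diam}\Psi(z)$. Property $(S_0)$ then says that every minimal usco is single-valued somewhere, that is, the dual ball with its weak\* topology is *weakly Stegall* [15].

A pseudometric *fragments* a set if each of its nonempty subsets has nonempty relatively weak\* open subsets of arbitrarily small diameter.

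**Proposition 2.1.**

(i) *Property $(S_g)$ holds in each of the following cases:*

- *(a) $\beta=\mathcal C$;*
- *(b) $X$ is Asplund;*
- *(c) $\beta=\mathcal H$ and some metric fragments the dual ball;*
- *(d) $\beta$ consists of the relatively compact subsets of a closed separable subspace of $X$.*

(ii) *If $X_1$ has $(S_g)$ and $X_2$ has one of the three properties, then $X_1\times X_2$ has that property.*

*Proof.* (i) Case (a) is trivial. Let $\Psi$ be a minimal usco into the dual ball, and let a pseudometric $\varrho$ fragment this ball. By Lemma 2.1, the union of the open sets $U$ with $\varrho\text{-diam}\,\Psi(U)<1/m$ is dense for each $m$. Hence $\inf_{U\ni z}\varrho\text{-diam}\,\Psi(U)=0$ on a dense $G_\delta$ set. This proves (c). For (b), take the norm metric [17, Theorem 2.32]. For (d), take $\sum_j2^{-j}|\langle k-k',h_j\rangle|$, with $\{h_j\}$ dense in the unit ball of the subspace.

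(ii) Let $\Psi_1,\Psi_2$ be the projections of a minimal usco $\Psi$. Then $\omega(\Psi,\cdot)\le\omega(\Psi_1,\cdot)+\omega(\Psi_2,\cdot)$, and the first term vanishes on a dense $G_\delta$ set $G$. By Lemma 2.1, $\Psi_2(U\cap G)$ is weak\* dense in $\Psi_2(U)$ for open $U$. Hence $\omega(\Psi_2|_G,z)=\omega(\Psi_2,z)$ for $z\in G$. Apply the property of $X_2$ to $\Psi_2|_G$. ∎

**Remark 2.1.**

(i) For $\beta=\mathcal F$, each of the three properties is equivalent to the Asplund property. Indeed, $(S)$ applied to open subsets of $Z$ gives $(S_g)$ by Baire's theorem. The subdifferential of a continuous convex function then has a selection that is norm continuous on a dense set, and [17, Proposition 2.8] applies.

(ii) Case (c) includes all spaces with a Lipschitz Gâteaux smooth bump function [9, Chapter 5]. Under additional set-theoretic assumptions, there is a space whose dual is weakly Stegall but not Stegall [15]. It has $(S_0)$ for $\mathcal H$, although it is neither Asplund nor smooth in this sense.

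## 3 Extremal Principle for Families of Sets

The first theorem holds in every Banach space. It produces a minimal usco of Clarke normals whose oscillation bounds their failure to be $\beta$-normals. Step 1 adapts the category argument of Deville, Godefroy and Zizler [7] to nonsmooth convex perturbations.

**Theorem 3.1.** *Let $A$ be a closed subset of a Banach space $X$, $\bar x\in A$, and let $K\subset X^*$ be nonempty, convex and weak\* compact. Suppose that $\sigma_K(u-\bar x)\ge0$ for all $u\in A$ near $\bar x$. Then, for every $\varepsilon>0$, there are a minimal usco $\Psi:Z\rightrightarrows-K+\varepsilon\overline{\mathbb B}$ and points $x_z\in A\cap B_\varepsilon(\bar x)$ such that, for every bornology $\beta$ in $X$,*
$$\Psi(z)\subset N_A^{\beta,\,\omega(\Psi,z)}(x_z)\quad\text{for all }z\in Z .$$

*Proof.* Assume $\bar x=0$. Choose $r\in(0,\varepsilon)$ with $\sigma_K\ge0$ on $A_0:=A\cap r\overline{\mathbb B}$. Put $K_1:=K+\varepsilon\overline{\mathbb B}$ and $L:=\sup_{k\in K_1}\|k\|$. Let $P$ be the set of convex functions $\varphi:X\to\mathbb R$ satisfying
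$$\varphi(u)-\varphi(v)\le\sigma_{K_1}(u-v)\quad\text{for all }u,v\in X.$$
These functions are $L$-Lipschitz, and their subgradients lie in $K_1$. The set $P$ is convex, and it is completely metrizable in the topology of uniform convergence on bounded sets.

*Step 1: the space $Z$.* Put $S(\varphi,\alpha):=\{u\in A_0\mid\varphi(u)\le\inf_{A_0}\varphi+\alpha\}$. If $|\psi-\varphi|\le\alpha/3$ on $A_0$, then $S(\psi,\alpha/3)\subset S(\varphi,\alpha)$. It follows that
$$G:=\{\varphi\in P\mid\inf_{\alpha>0}\operatorname{diam}S(\varphi,\alpha)=0\}$$
is a $G_\delta$ set, and that each $\varphi\in G$ has a unique minimizer $x_\varphi$ on $A_0$, depending continuously on $\varphi$.

To see that $G$ is dense, take $\varphi\in P$, $k\in K$ and $\lambda\in(0,1)$. Ekeland's principle gives an $x\in A_0$ minimizing $(1-\lambda)\varphi+\lambda k+\frac{\lambda\varepsilon}2\|\cdot-x\|$ on $A_0$. The function $(1-\lambda)\varphi+\lambda(k+\varepsilon\|\cdot-x\|)$ then belongs to $G$, and it tends to $\varphi$ as $\lambda\to0$.

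The set $Z:=\{\varphi\in G\mid\|x_\varphi\|<r\}$ is open in $G$, hence completely metrizable. It contains $\sigma_{K_1}=\sigma_K+\varepsilon\|\cdot\|$.

*Step 2: the usco.* For $\varphi\in Z$, put
$$\Phi(\varphi):=(-\partial\varphi(x_\varphi))\cap L\partial^Cd_A(x_\varphi).$$
This is a nonempty subset of $(-K_1)\cap N_A^C(x_\varphi)$. The graph of $\Phi$ is closed, because that of $\partial^Cd_A$ is closed and $\varphi\mapsto\varphi(x_\varphi+h)-\varphi(x_\varphi)$ is continuous for each $h$. Let $\Psi$ be a minimal usco contained in $\Phi$.

*Step 3: verification of (2.1).* Fix $\varphi\in Z$ and $x^*\in\Psi(\varphi)$, and write $x:=x_\varphi$. Suppose that (2.1) fails for $\gamma:=\omega(\Psi,\varphi)$. Then there are $D$, $h_k$, $t_k$ as in (2.1) and $c>0$ with $\langle x^*,h_k\rangle>\gamma+4c$ for all $k$.

Choose an open neighbourhood $U$ of $\varphi$ in $P$ such that $U\cap G\subset Z$ and $\langle x^*-v^*,h\rangle\le\gamma+c$ for all $v^*\in\Psi(U\cap G)$ and $h\in D$. Fix a large $k$, and write $h:=h_k$ and $t:=t_k$. Then $x+th\in A_0$ and
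$$\langle v^*,h\rangle>2c\quad\text{for all }v^*\in\Psi(U\cap G). \tag{3.1}$$
Define
$$\psi(u):=\min_{0\le s\le t}\{\varphi(u-sh)-cs\},\qquad C:=L\|h\|+c .$$
Then $\psi\in P$ and $|\psi-\varphi|\le Ct$. As $\{h_k\}$ is bounded, we may assume that $\psi\in U$. Moreover, $\psi(x+th)\le\varphi(x)-ct$.

Take $\psi_j\in U\cap G$ converging to $\psi$, put $u_j:=x_{\psi_j}$, and choose $v_j^*\in\Psi(\psi_j)$. Since $\psi(u_j)\to\inf_{A_0}\psi$, we have $\psi(u_j)\le\varphi(x)-ct/2$ for large $j$. If $s_j$ attains the minimum defining $\psi(u_j)$, then
$$\psi(u_j)\ge\varphi(u_j)-Cs_j\ge\varphi(x)-Cs_j.$$
Hence $s_j\ge\delta:=ct/(2C)$. Using $s=s_j-\delta$ in the definition of $\psi(u_j-\delta h)$ gives $\psi(u_j-\delta h)\le\psi(u_j)+c\delta$. Since $-v_j^*\in\partial\psi_j(u_j)$,
$$\delta\langle v_j^*,h\rangle\le\psi_j(u_j-\delta h)-\psi_j(u_j)\le c\delta+o(1)\quad\text{as }j\to\infty.$$
This contradicts (3.1). ∎

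We now turn to families of sets. Let $I$ be finite. For $i\in I$, let $T_i:E\to E_i$ be a linear operator of norm at most $1$ between Banach spaces, let $\bar e_i\in E_i$, and let $\Xi_i$ be a family of closed subsets of $E_i$.

An *$\alpha$-obstruction* for $J\subset I$ consists of a number $\rho\in(0,\alpha)$, sets $A_i\in\Xi_i$ and points $e_i\in B_\alpha(\bar e_i)$ with $d(e_i,A_i)<\alpha\rho$ $(i\in J)$, such that no $u\in\rho\mathbb B$ satisfies $e_i+T_iu\in A_i$ for all $i\in J$. The empty set has no obstructions.

The next proof combines Theorem 3.1 with the familiar device of exact penalization; cf. [12].

**Theorem 3.2.** *Suppose that $I$ has an $\alpha$-obstruction for every $\alpha>0$, while $J\subset I$ has no $\kappa$-obstruction. Let $M>1/\kappa$ and $\xi>0$. Then there are sets $A_i\in\Xi_i$, a minimal usco $\Psi:Z\rightrightarrows\prod_iE_i^*$ with projections $\Psi_i$, and points $a_i(z)\in A_i\cap B_\xi(\bar e_i)$ such that, for all $z\in Z$ and $(a_i^*)\in\Psi(z)$,*
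$$a_i^*\in N_{A_i}^{\beta,\,\omega(\Psi_i,z)}(a_i(z))\quad(i\in I), \tag{3.2}$$
$$\Big\|\sum_{i\in I}T_i^*a_i^*\Big\|\le\xi,\qquad\Big|\sum_{i\notin J}\|a_i^*\|-1\Big|\le\xi,\qquad\sum_{i\in J}\|a_i^*\|\le M. \tag{3.3}$$

*Proof.* Fix $1/\kappa<\lambda<\Lambda<M$. Take an $\alpha$-obstruction for $I$ with $\alpha$ small, and put $\theta:=(\Lambda+1)\alpha$ and $A:=\prod_iA_i\times E$. For $w=((a_i),u)\in\prod_iE_i\times E$, define
$$r_i(w):=a_i-e_i-T_iu,\quad q_1:=\max_{i\in J}\|r_i\|,\quad q_2:=\max_{i\notin J}\|r_i\|,\quad q:=\Lambda q_1+q_2,$$
with $q_1:=0$ if $J=\emptyset$.

Choose $w_0=((a_i^0),0)\in A$ with $\|a_i^0-e_i\|<\alpha\rho$, so that $q(w_0)<\theta\rho$. Ekeland's principle gives $\hat w=((\hat a_i),\hat u)\in A$ with $\|\hat w-w_0\|<\rho$, $q(\hat w)<\theta\rho$ and
$$q(w)+\theta\|w-\hat w\|\ge q(\hat w)\quad\text{for all }w\in A. \tag{3.4}$$
Since $\|\hat u\|<\rho$, we have $q(\hat w)>0$.

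We claim that $s:=q_1(\hat w)$ is zero. Otherwise, for $i\in J$, the points $e_i':=e_i+T_i\hat u\in B_{2\alpha}(\bar e_i)$ satisfy $d(e_i',A_i)\le s<\kappa\lambda s$. For small $\alpha$, both $2\alpha$ and $\lambda s$ are less than $\kappa$. As $J$ has no $\kappa$-obstruction, some $u'\in\lambda s\mathbb B$ satisfies $a_i':=e_i'+T_iu'\in A_i$ for all $i\in J$.

Replace $\hat a_i$ by $a_i'$ for $i\in J$, and $\hat u$ by $\hat u+u'$. The resulting point $w'\in A$ satisfies
$$q_1(w')=0,\qquad q_2(w')\le q_2(\hat w)+\lambda s,\qquad\|w'-\hat w\|\le(1+\lambda)s.$$
Now (3.4) gives $\Lambda\le\lambda+\theta(1+\lambda)$, which is false for small $\alpha$. The claim follows, and so $q_2(\hat w)>0$.

Let $K_0$ be the convex weak\* compact set of functionals $((b_i^*),-\sum_iT_i^*b_i^*)$ with
$$\sum_{i\in J}\|b_i^*\|\le\Lambda,\qquad\sum_{i\notin J}\|b_i^*\|\le1,\qquad\sum_{i\notin J}\langle b_i^*,r_i(\hat w)\rangle\ge(1-\theta)q_2(\hat w).$$
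Given $w$, choose $(b_i^*)$ satisfying the first two inequalities and $\sum_i\langle b_i^*,r_i(w)\rangle=q(w)$. Then $\sum_{i\notin J}\langle b_i^*,r_i(w)\rangle=q_2(w)$, so the third inequality holds when $w$ is near $\hat w$. For such $w$, we obtain $q(w)-q(\hat w)\le\sigma_{K_0}(w-\hat w)$.

By (3.4), Theorem 3.1 applies to $A$ at $\hat w$ with $K:=K_0+\theta\overline{\mathbb B}$ and $\varepsilon:=\theta$. The $E^*$-component of the resulting usco is zero, being a Clarke normal to $E$, and we discard it. For each $(a_i^*)\in\Psi(z)$, some element of $K_0$ satisfies
$$\sum_i\|a_i^*+b_i^*\|+\Big\|\sum_iT_i^*b_i^*\Big\|\le2\theta.$$
For small $\alpha$, this gives (3.3), and also $\|a_i(z)-\bar e_i\|<\theta+\rho+\alpha\rho+\alpha<\xi$. To obtain (3.2), use the bornology that is $\beta$ on the $i$th factor and $\mathcal C$ on the others. ∎

Approximate stationarity of families $\Xi_1,\dots,\Xi_m$ at $\bar x\in X$, as defined in [5], means that obstructions exist for every $\alpha>0$ when $E=E_i=X$, $T_i=\mathrm{id}$ and $\bar e_i=\bar x$.

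**Corollary 3.1** (Extremal principle). *Let families $\Xi_1,\dots,\Xi_m$ of closed subsets of $X$ be approximately stationary at $\bar x$, and let $X^m$ have $(S_0)$. Then, for every $\varepsilon>0$, there are $A_i\in\Xi_i$, $x_i\in A_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^\beta_{A_i}(x_i)$ with $\|\sum_ix_i^*\|<\varepsilon$ and $\sum_i\|x_i^*\|=1$. Under $(S)$, the same holds with $N^{\beta,\varepsilon}$.*

*Proof.* Apply Theorem 3.2 with $J=\emptyset$ and a small $\xi$. Choose $z$ with $\omega(\Psi,z)=0$, respectively $\omega(\Psi,z)\le\xi$, and normalize an element of $\Psi(z)$. ∎

Next we show that transversality is the weakest possible qualification condition.

**Proposition 3.1.**

(i) *If $\{F,\Omega\}$ is not transversal, then the triple with $\Xi_i=\{Y_i\}$ is approximately stationary and violates the relaxed $\beta$-rule for every $\beta$.*

(ii) *In both cases of Theorem 1.1, (QC) implies transversality.*

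(iii) *The pair is transversal if every $F_i$ has the Aubin property at $(\bar x,\bar y_i)$, or if $n=1$ and $\Omega=X$.*

*Proof.* (i) Approximate stationarity holds by definition. All normals to $Y_i$ are zero, so $\sum_i\|y_i^*\|=1$ is impossible when $\varepsilon<1/n$.

(ii) Suppose that the pair is not transversal. Apply Theorem 3.2 to the sets $\operatorname{gph}F_i$ and $\Omega$, with $J=\emptyset$ and the coordinate projections of $E:=X\times Y_1\times\dots\times Y_n$ as operators. By Proposition 2.1, we obtain Clarke, respectively Fréchet, normals $(x_i^*,-y_i^*)$ and $x_0^*$ at points within $\xi$ of the reference points, with
$$\Big\|\sum_{i=0}^nx_i^*\Big\|+\sum_{i=1}^n\|y_i^*\|\le\xi,\qquad\sum_{i=0}^n\|x_i^*\|\ge1-2\xi.$$
After normalization, these violate (QC) for small $\xi$.

(iii) Let $\tau$ be a common Aubin constant, and take data as in Definition 1.1 with a small $\alpha=\kappa$. Choose $u\in\kappa\rho\mathbb B$ with $x_0+u\in\Omega$, and $(x_i',y_i')\in\operatorname{gph}F_i\cap B_{\kappa\rho}(x_i,y_i)$. Then $d(y_i',F_i(x_i+u))<2\tau\kappa\rho$. Hence the system has a solution of norm less than $(1+2\tau)\kappa\rho\le\rho$. If $n=1$ and $\Omega=X$, take $\kappa=1$ and $(u,w_1):=(x_1'-x_1,y_1'-y_1)$. ∎

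**Example 3.1.** Let $a^*\in X^*$, $\|a^*\|=1$, $F(x):=\{|\langle a^*,x\rangle|\}$ and $\Omega:=\ker a^*$. The pair is transversal at the origin, since $F$ is Lipschitz. However, $N^C_{\operatorname{gph}F}(0,0)=\mathbb Ra^*\times\mathbb R$, so $x_1^*=-x_0^*=a^*/2$ violate the Clarke form of (QC). Thus transversality is strictly weaker than that condition. The example also shows that the Clarke assertions in [5, Lemma 2.1(ii) and Proposition 3.2(i)] need an additional assumption.

## 4 Set-Valued Optimization: A Single Mapping

In this section $n=1$, and the index is omitted.

**Theorem 4.1.** *Let $\{F,\Omega,\Xi\}$ be approximately stationary, and let $\{F,\Omega\}$ be transversal with constant $\kappa$. The following assertions hold with any $M>1/\kappa$.*

(i) *If $X\times Y$ has $(S)$, then the relaxed $\beta$-rule holds.*

(ii) *If $X\times Y$ has $(S_0)$, then the coderivative in that rule can be taken with respect to $N^\beta$. In particular, the $\beta$-rule holds when $\Omega$ and the members of $\Xi$ are convex.*

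(iii) *If $(X\times Y)^2$ has $(S_0)$, then the $\beta$-rule holds.*

*Proof.* Let $M'\in(1/\kappa,M)$. Apply Theorem 3.2, with the bound $M'$ and $E:=X\times Y$, to the families $\{\operatorname{gph}F\}$, $\{\Omega\}$ and $\Xi$. The operators are the identity and the two coordinate projections, and $J:=\{1,2\}$. Each element $((x^*,-y^*),x_0^*,v^*)$ of $\Psi(Z)$ satisfies
$$\|x^*+x_0^*\|+\|v^*-y^*\|\le\xi,\qquad\|y^*\|\ge1-2\xi,\qquad\|x_0^*\|\le M'.$$
The first inequality gives $\omega(\Psi_i,z)\le\omega(\Psi_1,z)+2\xi$ for $i=2,3$.

Choose $z$ with $\omega(\Psi_1,z)\le\xi$ in case (i), with $\omega(\Psi_1,z)=0$ in case (ii), and with $\omega(\Psi,z)=0$ in case (iii). Divide an element of $\Psi(z)$ by $\|y^*\|$. By (3.2), this gives the required normals as soon as $3\xi/(1-2\xi)<\varepsilon$ and $M'/(1-2\xi)<M$. ∎

For the converse, we turn an usco with positive oscillation into an epigraph with essentially no nonhorizontal normals. The construction uses nested weak\* slices, as in the games describing fragmentability [13]. A second variable records the sequence of slices.

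**Lemma 4.1.** *Let $V,W$ be Banach spaces with $\dim V=\infty$ and $\operatorname{dens}W\le\operatorname{dens}V$. Suppose that either*

- *(a) $W$ fails $(S)$, or*
- *(b) $W=E\times W'$, where $E\cong E\times E$ and $E$ fails $(S_0)$.*

*Then there is a lower semicontinuous $f:V\times W\to\mathbb R\cup\{+\infty\}$ such that $f(0,0)=0$, $f(v,w)\ge-\|w\|$, each $f(v,\cdot)$ is $2$-Lipschitz or identically $+\infty$, and the following holds. If $(v^*,w^*,-\lambda)$ with $\lambda>0$ satisfies (2.1) at a point of $\operatorname{epi}f$, then $\gamma>0$. In case (a), moreover, $\gamma\ge c\lambda/8$ for a constant $c>0$.*

*Proof.* Put $\delta_m:=32^{-m}$. Steps 1 and 2 use a number $\eta\in(0,1]$, a minimal usco $\Psi:Z\rightrightarrows\overline{\mathbb B}_{W^*}$ and seminorms $p_m\le\|\cdot\|$ on $W$ such that
$$|\langle k,w\rangle|\le p_m(w)+\delta_m\|w\|\quad\text{for all }k\in\Psi(Z),\ w\in W,\ m\in\mathbb N. \tag{4.1}$$
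These are specified in Step 3. Put $p:=\eta\sum_m2^{-m}p_m$, and fix a complete metric on $Z$.

*Step 1: construction.* Let $Q\ni0$ be a dense subset of $W$ of cardinality $\operatorname{dens}W$. Let $\mathcal T$ be the set of sequences $b=(w_m)$ in $Q$ with $\|w_m\|\le m$, carrying the product of the discrete topologies. Write $b|m:=(w_1,\dots,w_m)$.

We assign a nonempty open set $U_s\subset Z$ to each finite initial segment $s$, and write $\sigma_s:=\sigma_{\Psi(U_s)}$. Start with $U_\emptyset:=Z$. Given $U_s$, with $s$ of length $m-1$, use Lemma 2.1 to choose $U_{(s,w)}$ of diameter less than $1/m$, with closure in $U_s$, such that
$$\langle k,w\rangle>\sigma_s(w)-\delta_m\quad\text{for all }k\in\Psi(U_{(s,w)}). \tag{4.2}$$
For each $b\in\mathcal T$, the sets $U_{b|m}$ have a unique common point $z_b$. Put $\sigma_b:=\inf_m\sigma_{b|m}$ and
$$g(b,w):=-\sigma_b(w)+\eta\sum_{m=1}^\infty2^{-m}\min\{1,p_m(w-w_m)\}.$$
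The function $g$ is lower semicontinuous, because $\sigma_b(w)$ is an infimum of continuous functions of $(b,w)$. It is $2$-Lipschitz in $w$, and satisfies $g(b,w)\ge-\|w\|$ and $g(0,0)=0$.

By Riesz's lemma and transfinite induction, there are vectors $v_q\in\overline{\mathbb B}_V$ $(q\in Q)$ at mutual distances at least $1/2$. Define $j(b):=\sum_m\delta_m(v_{w_m}-v_0)$. If $b$ and $b'$ first differ in position $m$, then
$$\delta_m/3\le\|j(b)-j(b')\|\le3\delta_m .$$
Thus $j$ is a homeomorphism onto a complete, hence closed, subset of $V$. Put $f(j(b),w):=g(b,w)$, and $f:=+\infty$ elsewhere.

*Step 2: normals to the epigraph.* Fix $b=(w_m)\in\mathcal T$ and $w\in W$, and let $d_m:=p_m(w-w_m)$. Set
$$t_m:=16^{-m}\ \text{ if }d_m\ge4^{-m},\qquad t_m:=2^{-m}\ \text{ otherwise}.$$
We claim that, for all large $m$, all $h\in\overline{\mathbb B}_W$ and all $k\in\Psi(U_{b|m})$, there is a $b'\in\mathcal T$ with
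$$\|j(b')-j(b)\|\le3\cdot2^{-m}t_m,\qquad\frac{g(b',w+t_mh)-g(b,w)}{t_m}\le p(h)-\langle k,h\rangle+9\cdot2^{-m}. \tag{4.3}$$

Let $m\ge\|w\|+2$, $s:=b|(m-1)$ and $y:=w+t_mh$. Choose $w'\in Q$ with $\|w'-y\|\le\delta_m$, and put $b':=(s,w',w',\dots)$. The first inequality in (4.3) holds because $\delta_m\le2^{-m}t_m$.

By (4.2), $\sigma_{b'}(w')\ge\sigma_s(w')-\delta_m$, so $\sigma_{b'}(y)\ge\sigma_s(y)-3\delta_m$. Also $\sigma_b\le\sigma_s$, and the terms with indices at least $m$ contribute at most $\delta_m$ to $g(b',y)$. Therefore
$$g(b',y)-g(b,w)\le\sigma_s(w)-\sigma_s(y)+4\delta_m+t_mp(h)-\eta2^{-m}\min\{1,d_m\}. \tag{4.4}$$

If $d_m\ge4^{-m}$, the right-hand side is at most $t_m(1+4\cdot2^{-m}+p(h)-\eta2^m)$. This gives (4.3) once $\eta2^m\ge2$.

If $d_m<4^{-m}$, then (4.1) and $\|w-w_m\|\le2m$ give $|\langle k',w-w_m\rangle|\le2\cdot4^{-m}$ for all $k'\in\Psi(Z)$. By (4.2), $\langle k,w\rangle\ge\sigma_s(w)-\delta_m-4\cdot4^{-m}$. Since $\sigma_s(y)\ge\langle k,y\rangle$, we get
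$$\sigma_s(w)-\sigma_s(y)\le\delta_m+4\cdot4^{-m}-t_m\langle k,h\rangle.$$
Together with (4.4), this again gives (4.3).

Now let $(v^*,w^*,-\lambda)$, $\lambda>0$, satisfy (2.1) at $(j(b),w,r)\in\operatorname{epi}f$. Take $D\in\beta_1$ in $W$, $h_m\in D$ and $k_m,k_m'\in\Psi(U_{b|m})$. By (4.3), a step $t_m$ along a direction of the form
$$\big(o(1),\ h_m,\ p(h_m)-\langle k_m,h_m\rangle+o(1)\big)$$
ends in $\operatorname{epi}f$. Halves of these directions approach $\{0\}\times\frac12D\times[-1,1]$. Hence
$$\limsup_m\big(\langle w^*,h_m\rangle+\lambda\langle k_m,h_m\rangle-\lambda p(h_m)\big)\le2\gamma.$$
Add the corresponding inequality for $-h_m$ and $k_m'$. Each $U_{b|m}$ is a neighbourhood of $z_b$, and the three sequences are arbitrary. We conclude that
$$\operatorname{osc}_D(\Psi,z_b)\le2\sup_Dp+4\gamma/\lambda\quad\text{for all }D\in\beta_1. \tag{4.5}$$

*Step 3: choice of the data.* In case (a), take a minimal usco $\Psi$ into $\overline{\mathbb B}_{W^*}$ with $c:=\inf_z\omega(\Psi,z)\in(0,2]$. Put $p_m:=\|\cdot\|$ and $\eta:=c/4$. Then (4.5) gives $c\le c/2+4\gamma/\lambda$, as required.

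In case (b), take a minimal usco $\Psi_0:Z\rightrightarrows\overline{\mathbb B}_{E^*}$ with $\omega(\Psi_0,z)>0$ for all $z$. Let $(P_1,P_2):E\to E\times E$ be an isomorphism, with inverse $(e,e')\mapsto R_1e+R_2e'$. The operators $\pi_m:=P_1P_2^{m-1}$ and $\iota_m:=R_2^{m-1}R_1$ map $\beta$ into $\beta$, and satisfy
$$\pi_m\iota_m=\mathrm{id},\qquad\pi_m\iota_l=0\quad(l\ne m).$$
Rescale each pair so that $\|\pi_m\|=1$, and regard them as operators $\pi_m:W\to E$ and $\iota_m:E\to W$. Put
$$T_m:=\sum_{l\le m}\delta_l\pi_l,\quad T:=\lim_mT_m,\quad\Psi:=T^*\circ\Psi_0,\quad p_m(w):=\|T_mw\|,\quad\eta:=1.$$
Then $\|T\|\le1$, $\|T_m\|\le1$ and $\|T-T_m\|\le\delta_m$, so (4.1) holds.

Suppose that (4.5) holds with $\gamma=0$. Given $D_0\in\beta_1$ in $E$, apply it to $D:=\iota_l(D_0)/\|\iota_l\|$. We have $T\iota_l=T_m\iota_l=\delta_l\,\mathrm{id}$ for $m\ge l$, and $T_m\iota_l=0$ for $m<l$. After cancelling $\delta_l/\|\iota_l\|$, we obtain
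$$\operatorname{osc}_{D_0}(\Psi_0,z_b)\le2\sum_{m\ge l}2^{-m}.$$
Letting $l\to\infty$ gives $\omega(\Psi_0,z_b)=0$, a contradiction. ∎

Call a triple *elementary* if $\{F,\Omega\}$ is transversal, $\Omega$ and all $A\in\Xi$ are convex, $F(\Omega)\cap A=\emptyset$ for all $A\in\Xi$, and $\inf_{A\in\Xi}d(\bar y,A)=0$. Such a triple is extremal in the sense of [5], hence approximately stationary.

**Theorem 4.2.** *Let $X,Y$ be infinite-dimensional Banach spaces with covering bornologies. Let $E$ be one of them whose density does not exceed that of the other.*

(i) *If the relaxed $\beta$-rule holds for all elementary triples, then $E$ has $(S)$.*

(ii) *If the $\beta$-rule holds for all elementary triples and $E\cong E\times E$, then $E$ has $(S_0)$.*

*Proof.* A covering bornology contains all segments and is stable under sums. Hence $E\cong E_0\times\mathbb R$, where $E_0$ is a closed hyperplane with the induced bornology.

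Suppose that the conclusion fails. In case (i), $W:=E_0$ fails $(S)$ by Proposition 2.1(ii). In case (ii), put $W:=E\times E_0$. In both cases we may assume $E=W\times\mathbb R$.

If $E=Y$, take $f$ from Lemma 4.1 with $V:=X$, and define
$$F(v):=\{(w,r)\mid r\ge f(v,w)\},\quad\Omega:=X,\quad A_t:=\{(w,r)\mid r\le-t-\|w\|\}.$$
If $E=X$, write $Y=V\times\mathbb R$, take $f$ from Lemma 4.1, and define
$$F(w,s):=\{(v,r)\mid r\ge f(v,w)+s\},\quad\Omega:=\{(w,s)\mid s\ge\|w\|\},\quad A_t:=V\times(-\infty,-t].$$
Let $\Xi:=\{A_t\mid t>0\}$, with the origin as reference point. Both triples are elementary. Transversality follows from Proposition 3.1(iii), since the second mapping has the Aubin property.

In both cases, each normal $(u^*,\mu)$ to $A_t$ satisfies $\|u^*\|\le\mu$. For $\varepsilon<1/3$, the last component $\lambda$ of the multiplier $y^*$ in (MR) is therefore at least $(1-\varepsilon)/2>1/3$.

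The corresponding normal to $\operatorname{gph}F$, with $s$ held fixed in the second case, gives a functional $(v^*,w^*,-\lambda)$ satisfying (2.1) at a point of $\operatorname{epi}f$. Here $\gamma=\varepsilon$ in (i), and $\gamma=0$ in (ii). For small $\varepsilon$, this contradicts Lemma 4.1. ∎

Theorems 4.1 and 4.2, together with Proposition 2.1, give a characterization for a fixed pair of spaces.

**Corollary 4.1.** *In the setting of Theorem 4.2, suppose that the other space is Asplund. The relaxed $\beta$-rule holds for all approximately stationary triples with transversal $\{F,\Omega\}$ if and only if $E$ has $(S)$. If $E\cong E\times E$, the $\beta$-rule holds for all such triples if and only if $E$ has $(S_0)$.*

**Example 4.1.** Let $X=Y$ be the space of right-continuous functions on $[0,1)$ having finite left limits on $(0,1]$, with the supremum norm. For $t\in(0,1)$, let $\Psi(t)$ consist of the two functionals $y\mapsto y(t)$ and $y\mapsto y(t-)$. This is an usco, it is minimal by Lemma 2.1, and all its values have diameter $2$. By Theorem 4.2, even the relaxed rule with contingent normals fails for this pair of spaces.

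**Remark 4.1.** The Fréchet part of [5, Theorem 5.1] is printed with the Asplund assumption on $X$ only. Corollary 4.1, with $X=\ell_2$, $Y=\ell_1$ and $\beta=\mathcal F$, shows that the image spaces need it too. The counterexample has $\Omega=X$, so it satisfies (QC).

## 5 Set-Valued Optimization: Multiple Mappings

We return to arbitrary $n$ and put $\Pi:=\prod_{i=1}^n(X\times Y_i)$.

**Theorem 5.1.** *Let $\{F,\Omega,\Xi\}$ be approximately stationary, and let $\{F,\Omega\}$ be transversal with constant $\kappa$. The following assertions hold with any $M>1/\kappa$.*

(i) *If $\Pi$ has $(S)$, then the relaxed $\beta$-rule holds.*

(ii) *If $\Pi$ has $(S_0)$, then the coderivatives in that rule can be taken with respect to $N^\beta$.*

(iii) *If $\Pi\times X\times Y_1\times\dots\times Y_n$ has $(S_0)$, in particular if each of $X,Y_1,\dots,Y_n$ has $(S_g)$, then the $\beta$-rule holds.*

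*Proof.* Apply Theorem 3.2 to the $2n+1$ families $\{\operatorname{gph}F_i\}$, $\{\Omega\}$ and $\Xi_i$, with the coordinate projections of $E:=X\times Y_1\times\dots\times Y_n$ and a bound $M'\in(1/\kappa,M)$. Let $J$ index the graphs and $\Omega$. Denote the components of an element of $\Psi(Z)$ by $(x_i^*,-y_i^*)$, $x_0^*$ and $v_i^*$. By (3.3),
$$\Big\|\sum_{i=0}^nx_i^*\Big\|+\sum_{i=1}^n\|v_i^*-y_i^*\|\le\xi,\qquad\sum_{i=1}^n\|y_i^*\|\ge1-2\xi,\qquad\|x_0^*\|\le M'.$$

Let $\Psi_\Pi$ be the projection of $\Psi$ to $\Pi^*$. If $D\in\beta_1$ in $X$, then $\{((h,0),\dots,(h,0))\mid h\in D\}$ belongs to $\beta_1$ in $\Pi$. The same is true of a member of $\beta_1$ placed in a single factor of $\Pi$. The first inequality therefore shows that each of the $2n+1$ projections of $\Psi$ has oscillation at most $\omega(\Psi_\Pi,z)+2\xi$ at $z$.

In the three cases, choose $z$ with $\omega(\Psi_\Pi,z)\le\xi$, $\omega(\Psi_\Pi,z)=0$ and $\omega(\Psi,z)=0$, respectively. Divide an element of $\Psi(z)$ by $\sum_i\|y_i^*\|$, and take $\xi$ as in the proof of Theorem 4.1. ∎

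The next statement follows from Theorem 5.1(i) and from Theorem 4.2(i) with $X=Y$. Finite-dimensional spaces have $(S)$ by Proposition 2.1.

**Corollary 5.1.** *Consider a class of Banach spaces with covering bornologies that is stable under finite products. The relaxed $\beta$-rule holds for all approximately stationary triples with transversal $\{F,\Omega\}$ over spaces in this class if and only if every space in the class has $(S)$.*

Finally, we obtain the counterpart for contingent normals of the characterizations of Asplund spaces in [8, 16]. A *Dini–Hadamard subgradient* of $f$ at $x$ is an $x^*$ with $(x^*,-1)\in N^{\mathcal H}_{\operatorname{epi}f}(x,f(x))$.

**Corollary 5.2.** *Let $X\ne\{0\}$ be a Banach space isomorphic to $X\times X$. The following are equivalent:*

(i) *the dual ball of $X$ is weakly Stegall in the weak\* topology;*

(ii) *for every $n$, (MR) holds with contingent normals for all approximately stationary triples with $Y_i=X$ and transversal $\{F,\Omega\}$;*

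(iii) *the conclusion of Corollary 3.1 holds with contingent normals for every approximately stationary finite collection of families of closed subsets of $X$;*

(iv) *every proper lower semicontinuous function on $X$ has Dini–Hadamard subgradients on a dense subset of its domain.*

*Proof.* Take $\beta=\mathcal H$. Under (i), all finite powers of $X$ have $(S_0)$. Hence (ii) and (iii) follow from Theorem 5.1(iii) and Corollary 3.1.

To prove (iv), note that $X\times\mathbb R$ also has $(S_0)$. Arbitrarily near any point of $\operatorname{dom}f$, Ekeland's principle gives a local minimizer $\hat x$ of $f+L\|\cdot-\hat x\|$ for some $L>0$. Apply Theorem 3.1 to $\operatorname{epi}f$ at $(\hat x,f(\hat x))$ with $K:=L\overline{\mathbb B}\times\{1\}$. We obtain a contingent normal $(x^*,-\lambda)$, $\lambda>0$, at a nearby point $(x,r)$. Here $r=f(x)$, since otherwise $(0,-1)$ would be a tangent direction. Thus $x^*/\lambda$ is a subgradient.

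Suppose that (i) fails. Then (ii) fails by Theorem 4.2(ii). Lemma 4.1(b) with $V=W=X$ gives a proper lower semicontinuous function on $X\times X\cong X$ with no subgradient at any point, so (iv) fails.

For (iii), use the first construction in the proof of Theorem 4.2(ii) with $Y=X$. The families $\{\operatorname{epi}f\}$ and $\{X\times A_t\mid t>0\}$ are approximately stationary at the origin of $X\times Y\cong X$. If (iii) held, the normal to $X\times A_t$ would have norm at least $(1-\varepsilon)/2$, hence last component at least $(1-\varepsilon)/4$. For $\varepsilon<1/5$, the normal to $\operatorname{epi}f$ would then have a negative last component. This contradicts Lemma 4.1. ∎

**Remark 5.1.**

(i) By Propositions 2.1 and 3.1(ii), Theorem 5.1 contains Theorem 1.1: take $\beta=\mathcal C$ or $\beta=\mathcal F$. It also improves the conclusion in arbitrary Banach spaces, where the Clarke normals can be required to satisfy (2.1) with $\gamma=0$ for all compact sets of directions in prescribed separable subspaces. Different spaces may carry different bornologies, for example $\mathcal F$ on a Hilbert decision space and $\mathcal H$ on the image spaces.

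(ii) By [5, Propositions 4.4 and 5.2], extremal points of (P) and of its constrained version produce extremal triples for the preferences considered there. Theorems 4.1 and 5.1 therefore apply to these problems.

(iii) We do not know whether the assumption $E\cong E\times E$ can be removed from Theorem 4.2(ii). It is not needed for the relaxed rule.
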